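# Tight Limits on Learning Equilibria in Single-Stage and Multi-Stage Decentralized Matching Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

In a decentralized matching market, each college must learn how to make offers while its competitors are learning too. We determine, up to constant factors, how close to equilibrium efficient learning can be guaranteed to come. The model has a continuum of students who answer offers at once, utilities with bounded density, a bounded over-enrollment penalty, and aggregate preference uncertainty of relative size $\delta$. Unless PPAD has randomized polynomial-time algorithms, the best attainable regret is $\Theta(\delta^2)$ with one stage of offers and $\Theta(\delta)$ with two or more. A single decentralized cutoff rule attains both rates. It uses one bit of a college's own data per year and never creates justified envy. The multi-stage lower bound holds with two states and a ranking of colleges shared by all students, a case in which the single-stage market can be solved to any accuracy. Under the PCP-for-PPAD hypothesis, both lower bounds also hold for average regret.

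## 1 Introduction

Two-sided matching is a standard example of a market whose equilibria are easy to find. When colleges rank students individually, deferred acceptance produces a stable matching [16], and in a large market the outcome is described by one cutoff per college [3]. Many markets have no clearinghouse, however. Colleges make binding offers before they know their yield, and then use waiting lists to correct their mistakes.

Uncertain yield makes these decisions strategic. Che and Koh [5] show that colleges pass over stronger students in favor of students whom their rivals overlook. Dai and Jordan [9, 10] propose that each college, or *agent*, learn which students, or *arms*, to pull from the acceptance probabilities of earlier years. They argue that strategic targeting benefits an agent at the expense of fairness, and that additional stages benefit agents too.

That analysis holds the acceptance probabilities fixed. Yet these probabilities depend on the offers of the other agents, so they move when everyone learns. All agents can have nearly optimal strategies at the same time only at an approximate Nash equilibrium. This leads to two questions. (i) How close to optimal can all agents be simultaneously, if learning must be efficient? (ii) How does the answer depend on the number of stages, and does a fairness requirement change it?

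We answer both in terms of the *uncertainty level* $\delta$, which bounds the relative year-to-year variation in the distribution of arms' preferences. We use a continuum version of the model of [9]. Utilities have bounded density and are independent across agents given public attributes. The over-enrollment penalty is bounded by a constant, and each arm accepts its best acceptable offer immediately.

**Our contributions.** The first contribution is a decentralized learning rule (Theorem 1). Each agent uses a cutoff and lowers it according to how often its class was nearly full. Its regret against all strategies, including unfair and adaptive ones, is $O(\delta^2)$ with one stage and $O(\delta)$ with any number of stages. With high probability this holds in all but $\widetilde O(\delta^{-4})$ years, regardless of the number of agents.

The second and main contribution is that both rates are optimal (Theorems 2 and 3). There is a constant $c>0$ such that finding a $c\delta^2$-equilibrium with one stage is PPAD-hard, and so is finding a $c\delta$-equilibrium with two or more stages. These bounds hold for arbitrarily small $\delta>0$, allow mixed strategies, and apply even to a central planner who knows the market.

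The table summarizes the best worst-case regret attainable in polynomial time. "Any $\varepsilon$" means in time polynomial in $1/\varepsilon$ as well.

| | One stage | Two or more stages |
|---|---|---|
| No uncertainty | any $\varepsilon$ | any $\varepsilon$ |
| Uncertainty $\delta$, common ranking of agents | any $\varepsilon$ | $\Theta(\delta)$ |
| Uncertainty $\delta$, general preferences | $\Theta(\delta^2)$ | $\Theta(\delta)$ |

Thus a single waiting-list round can turn an easy market into an intractable one. Moreover, permitting justified envy does not improve the order of the regret that efficient learning can guarantee.

**Related work.** Three lines of research are relevant. The first studies decentralized admissions and the timing of offers. The closest papers are [5, 9, 10], from which we take the payoff model and the idea of strategic targeting. Che and Koh obtain equilibria by a fixed-point argument, and Dai and Jordan study one learner in a given environment. Roth and Xing [23] document the pressure toward early offers, and Du and Livne [14] show that small uncertainty can leave a timing game without pure equilibria. To our knowledge, the complexity of equilibrium among colleges facing aggregate yield uncertainty has not been determined before.

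The second line concerns learning and computation in matching games. Decentralized agents can learn stable matchings in repeated one-to-one markets [15, 20]. Gimbert, Mathieu and Mauras [17] place a game of student applications in PPAD and solve special cases. Kawase, Yamaguchi and Yokoi [19] prove PSPACE-hardness for a perfect-information game in which workers answer a prescribed sequence of offers. Here the offering side is strategic, and the difficulty disappears when the uncertainty does.

The third line is the complexity of equilibria [7, 11]. PPAD-hardness in matching is known for pseudo-markets [6] and for markets with couples [8]. Our model has neither budgets nor couples. We reduce from Pure-Circuit [12], through a variant of the threshold games of Papadimitriou and Peng [22].

## 2 Problem Formulation

**Participants' preferences.** There are $m$ agents and a continuum of arms, divided into finitely many publicly observed groups $g$. Agent $i$ has a quota $q_i>0$ and pays a penalty $\gamma$ per unit of enrollment above it.

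Agent $i$ privately observes its utility $u$ for each arm. In group $g$ this utility has a density $f_{ig}\le 1$ supported in $[0,\gamma]$, and it is independent across agents. An example is $u=v_g+e$, with a common score $v_g$ and a fit $e$ uniform on $[0,1]$.

Each arm has an ordered list $\ell$ of acceptable agents, independent of the utilities given its group. Nature draws a state $s$ from a finite set. In state $s$, a mass $w_s(g,\ell)$ of arms belongs to group $g$ and has list $\ell$. The total mass of each group does not depend on $s$. Write $\bar w=\mathbb E[w_s]$. The market has *uncertainty level at most* $\delta$ if

$$|w_s(g,\ell)-\bar w(g,\ell)|\le\delta\,\bar w(g,\ell)\qquad\text{for all }s,g,\ell. \tag{1}$$

The *size* of agent $i$ is $a_i=\sum_{g}\sum_{\ell\ni i}\bar w(g,\ell)$.

**Timeline of the matching.** There are $K\ge1$ stages. In each stage the agents make offers simultaneously. An arm that has an acceptable offer takes the best one and leaves. No agent pulls the same arm twice.

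Formally, agent $i$ chooses the fraction $y_{igk}(u)\ge0$ of group-$g$ arms with utility $u$ that it pulls at stage $k$ if they are still present, subject to $\sum_k y_{igk}(u)\le1$. Fractions are implemented by independent lotteries. Call $x_{igk}=\int y_{igk}f_{ig}$ a *share*, and let $X_{igk}=\sum_{l\le k}x_{igl}$. The mass of group $g$ that would accept agent $i$ at stage $k$ is

$$b_{igk}=\sum_{\ell\ni i}w_s(g,\ell)\prod_{j\text{ above }i\text{ in }\ell}(1-X_{jgk})\prod_{j\text{ below }i\text{ in }\ell}(1-X_{jg,k-1}). \tag{2}$$

The state is unknown at stage 1 and is revealed before stage 2. Our results hold whatever else the agents observe about earlier stages, such as the arms that remain. Agents may randomize independently.

**Agent's expected payoff.** Agent $i$ enrolls $N_i=\sum_{g,k}b_{igk}x_{igk}$ and receives

$$\mathcal U_i=\mathbb E\Big[\sum_{g,k}b_{igk}\int u\,y_{igk}(u)f_{ig}(u)\,du-\gamma(N_i-q_i)^+\Big].$$

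Its *regret* $\mathrm{Reg}_i$ is the most it can gain by changing its strategy. A profile is an *$\varepsilon$-equilibrium* if $\mathrm{Reg}_i\le\varepsilon a_i$ for all $i$. It is an *average $\varepsilon$-equilibrium* if $\sum_i\mathrm{Reg}_i\le\varepsilon\sum_i a_i$.

**Proposition 1.** *Every market has an exact equilibrium, for every $K$.*

In computational statements, each $f_{ig}$ is uniform on a unit interval and all data are explicit rationals. To *find* an approximate equilibrium, an algorithm need only report its expected first-stage shares $\mathbb E[x_{ig1}]$.

**No justified envy.** An arm has justified envy if an agent that it prefers to its match passes over it and pulls an arm of lower utility. A *cutoff strategy* pulls exactly the arms with $u\ge c_i$ at stage 1 and none later. A profile of cutoff strategies creates no justified envy.

## 3 Statistical Learning of an Equilibrium

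### 3.1 A cutoff learning algorithm

The market is repeated for $T$ years, with states drawn independently from a distribution unknown to the agents. Algorithm 1 combines the descending cutoffs of agent-proposing deferred acceptance [3, 16] with the newsvendor rule [2]. An agent expands its offers while the marginal arm is worth more than the expected penalty.

> **Algorithm 1** (run separately by each agent $i$)
>
> **Inputs:** $q_i$, $a_i$, $\gamma$, a bound $\delta\in(0,1/2]$ on the uncertainty level, the horizon $T$, and $\alpha\in(0,1)$.
>
> 1. Set $c_i=\gamma$, $\eta=\gamma\delta^2$ and $n_0=\lceil\log(2T/\alpha)/(2\delta^2)\rceil$.
> 2. Use the cutoff strategy $c_i$ for an epoch of $n_0$ years.
> 3. Let $\widehat p$ be the fraction of those years in which $N_i>q_i-2\eta a_i$.
> 4. If $c_i\ge\gamma(\widehat p+2\delta)$, lower $c_i$ by $\eta$. Return to line 2.

**Theorem 1.** *Suppose that the uncertainty level is at most $\delta$ and that all agents run Algorithm 1. Let*

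$$\varepsilon=10\gamma^2\delta^2\ \text{ if }K=1,\qquad \varepsilon=\gamma\delta/2+10\gamma^2\delta^2\ \text{ if }K\ge2.$$

*No arm ever has justified envy. For each agent $i$, with probability at least $1-\alpha$, we have $\mathrm{Reg}_i\le\varepsilon a_i$ in all but $n_0/\delta^2$ of the $T$ years. If the market is known, an $\varepsilon$-equilibrium in cutoff strategies can be computed in time polynomial in the input size and $1/\delta$.*

Two remarks are in order. First, regret is measured each year against the best response to the rivals' strategies of that year. Second, taking $\alpha=1/(2m)$ shows that the whole profile reaches an $\varepsilon$-equilibrium within $O(m\delta^{-4}\log(m/\delta))$ years, with probability at least $1/2$.

### 3.2 The limits of learning

Algorithm 1 neither targets arms nor uses a waiting list. One might expect a more elaborate method to drive regret to zero. The next two theorems show that even improving its order is intractable.

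**Theorem 2.** *Fix $K\ge2$ and a rational $\delta\in(0,1/2]$. Finding a $(\delta/2000)$-equilibrium of a $K$-stage market with uncertainty level at most $\delta$ and $\gamma=12000$ is PPAD-hard. This remains true under all of the following restrictions:*

- *there are two equally likely states and two groups;*
- *utilities are a common score plus a fit uniform on $[0,1]$;*
- *all lists have length at most three and agree with one common ranking of the agents;*
- *all sizes $a_i$ lie in $[2,5]$.*

**Theorem 3.** *Fix a rational $\delta\in(0,1/2]$. Finding a $(10^{-11}\delta^2)$-equilibrium of a single-stage market with uncertainty level at most $\delta$ and $\gamma=8$ is PPAD-hard. This remains true with two equally likely states, three groups, lists of length at most three, and sizes in $[2,5]$.*

The markets of Theorem 2 have top, middle and safety agents. A middle agent waits when the top agents it competes with move early, since few contested arms are then left for it to lose. A top agent moves early when a middle agent threatens its waiting list. These two reactions can simulate a circuit with feedback. The proof covers every approximate Nash equilibrium, including those sustained by threats.

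With one stage, timing is unavailable. Theorem 3 instead uses targeting, which shifts only $O(\delta)$ of an agent's offers. Pairs of agents that exchange rejected arms amplify this shift to a constant.

These theorems leave open that an efficient method might fail only a few agents. The following hypothesis excludes that possibility. Pure-Circuit is defined in Appendix A.3.

**Hypothesis P.** *For some constant $\rho>0$, it is PPAD-hard to satisfy all but a fraction $\rho$ of the gates of a Pure-Circuit instance.*

This is equivalent to the PCP-for-PPAD conjecture [4], as shown in [13]. A proof of that conjecture has been announced in [21]. We keep it as an explicit hypothesis and use it only for statements about average regret.

**Theorem 4.** *Under Hypothesis P, there is an absolute constant $c>0$ for which Theorem 2 holds for average $c\delta$-equilibria and Theorem 3 holds for average $c\delta^2$-equilibria.*

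Call a learning procedure *efficient* if its first $t$ years, including each year's expected first-stage shares, can be simulated in randomized time polynomial in $t$ and the input size. The procedure may pool all data or know the market outright.

**Corollary 1.** *Suppose that PPAD is not solvable in randomized polynomial time. Then no efficient procedure reaches the accuracy of Theorem 2 (for $K\ge2$) or Theorem 3 (for $K=1$) within polynomially many years, with probability at least $1/2$, in every market of that theorem. Under Hypothesis P, the same holds for the accuracies of Theorem 4.*

## 4 Economic Implications

**Why the number of stages matters.** With one stage, a deviation is chosen before the state is known. Uncertainty then changes the ideal cutoff for each group by $O(\delta)$. A common cutoff misjudges a mass $O(\delta)$ of arms by $O(\delta)$ each, which is the familiar second-order loss near an optimum [1]. With a second stage, an agent can fill $\Theta(\delta)$ seats in just those states where they are free, and gain a constant on each. The competition for that first-order gain is what Theorem 2 shows to be intractable.

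**Fairness versus payoff.** Against fixed rivals, an agent may profit from unfair targeting [5, 9]. When all agents must learn, Theorem 1 and Corollary 1 show that a fair rule already has the best worst-case regret of any efficient procedure, up to a constant factor. This statement concerns individual incentives. It does not compare total welfare across profiles.

**Comparison with single-stage and deferred-acceptance markets.** The hardness in Theorem 2 requires uncertainty, a second stage and immediate acceptance together.

**Proposition 2.** *In each of the following cases, an $\varepsilon$-equilibrium can be computed for every $\varepsilon>0$, in time polynomial in the input size, $\gamma$ and $1/\varepsilon$:*

1. *there is no uncertainty;*
2. *$K=1$ and all lists agree with a common ranking;*
3. *$K\ge2$ and the rules are changed so that arms hold their offers until the last stage and then accept the best one.*

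A second stage cannot hurt an agent whose rivals keep their first-stage offers unchanged, which is the argument for multi-stage matching in [9]. Part 2 and Theorem 2 show a cost that appears only when the rivals adapt. Part 3 shows that a common reply date removes this cost, provided the state becomes public before the last offers are made.

## 5 Conclusion

We have located the accuracy at which equilibrium learning in decentralized matching becomes intractable. It is quadratic in the uncertainty level with one stage and linear with several, and a fair cutoff rule attains both rates.

The lower bounds are worst-case statements, and their constants have not been optimized. They do not exclude correlated play or vanishing time-averaged regret against a fixed strategy. It remains open whether the same thresholds hold when arms reject acceptable offers in the hope of better ones.

## A Proofs

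One bound is used throughout. For a state-dependent price $\lambda=\lambda(s)\in[0,\gamma]$, define

$$\mathcal U_i^\lambda=\mathbb E\Big[\lambda q_i+\sum_{g,k}b_{igk}\int(u-\lambda)\,y_{igk}(u)f_{ig}(u)\,du\Big].$$

Since $\gamma t^+\ge\lambda t$ for every real $t$,

$$\mathcal U_i\le\mathcal U_i^\lambda. \tag{3}$$

Equality holds if $\lambda=\gamma$ whenever $N_i>q_i$ and $\lambda=0$ whenever $N_i<q_i$.

### A.1 Proof of Proposition 1

A *plan* specifies an agent's first-stage offers and, for each state, its later offers. Plans form a convex, weakly compact subset of a finite product of copies of $L^2[0,\gamma]$. Payoffs are continuous functions of finitely many integrals $\int yf$ and $\int uyf$, so they are weakly continuous. They are concave in the agent's own plan, because (2) does not involve that plan. Glicksberg's fixed-point theorem [18] therefore gives an equilibrium in plans.

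Against plans, any pure strategy produces a deterministic path in each state, so it earns the payoff of some plan. Hence no adaptive or mixed deviation is profitable. ∎

### A.2 Proof of Theorem 1

Only cutoff strategies are used, so there is no justified envy. Fix an agent and drop its index.

In a given epoch, let $p=\mathbb P(N>q-2\eta a)$ under that epoch's cutoffs. By Hoeffding's inequality and a union bound, with probability at least $1-\alpha$ we have $|\widehat p-p|\le\delta$ in every epoch that begins within the $T$ years. Here we regard the last epoch as run to completion. We work on this event.

**Step 1: an invariant.** We claim that $\gamma\,\mathbb P(N>q)\le c$ in every epoch. Initially $N=0$. By (2), lower cutoffs of the rivals can only reduce $N$ in each state. The invariant therefore persists when the agent keeps its cutoff.

If the agent lowers its cutoff, each of its shares rises by at most $\eta$. So $N$ rises by at most $(1+\delta)\eta a\le2\eta a$. The new probability of exceeding the quota is then at most

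$$p\le\widehat p+\delta\le c/\gamma-\delta\le(c-\eta)/\gamma.$$

This proves the claim. In particular the cutoff stays nonnegative, so it is lowered at most $\gamma/\eta=\delta^{-2}$ times. It remains to bound the regret in an epoch after which the cutoff is kept.

**Step 2: a supporting price.** In such an epoch, $c<\gamma(p+3\delta)$. Set $\lambda=\gamma$ on $\{N>q\}$, $\lambda=0$ on $\{N\le q-2\eta a\}$, and $\lambda$ equal to a constant in $[0,\gamma]$ elsewhere. As this constant varies, $\mathbb E\lambda$ covers $[\gamma\mathbb P(N>q),\gamma p]$. By Step 1 we can arrange

$$t:=\mathbb E\lambda=\min\{c,\gamma p\}\in[c-3\gamma\delta,\ c].$$

In every state,

$$\gamma(N-q)^+\le\lambda(N-q)+2\gamma\eta a. \tag{4}$$

Write $b_g=b_{g1}$ and $\bar b_g=\mathbb Eb_g$. By (1) and (2), $|b_g-\bar b_g|\le\delta\bar b_g$ and $\sum_g\bar b_g\le a$. Thus

$$|\mathrm{Cov}(\lambda,b_g)|=\big|\mathbb E[(\lambda-\gamma/2)(b_g-\bar b_g)]\big|\le\gamma\delta\,\bar b_g/2. \tag{5}$$

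**Step 3: one stage.** For groups with $\bar b_g>0$, let $t_g=\mathbb E[\lambda b_g]/\bar b_g$. By (5), $|t_g-c|\le4\gamma\delta$. By (3) and (4), a deviation $y$ gains at most

$$\sum_g\bar b_g\int\big(y_g(u)-\mathbf 1\{u\ge c\}\big)(u-t_g)f_g(u)\,du+2\gamma\eta a.$$

The integrand is positive only between $c$ and $t_g$. Each integral is therefore at most $(t_g-c)^2/2\le8\gamma^2\delta^2$, and the gain is at most $10\gamma^2\delta^2a$.

**Step 4: several stages.** Under any deviation, (2) gives $b_{gk}\le b_g$ for every $k$. Applying (3) with the constant price $t$ bounds the deviation's payoff by

$$tq+\sum_g\bar b_g\int(u-t)^+f_g(u)\,du.$$

By (4), the payoff of the cutoff strategy is at least

$$tq+\sum_g\bar b_g\int_{u\ge c}(u-t)f_g(u)\,du-\mathrm{Cov}(\lambda,N)-2\gamma\eta a.$$

By (5), $\mathrm{Cov}(\lambda,N)\le\gamma\delta a/2$. The gain is thus at most

$$\big[(c-t)^2/2+\gamma\delta/2+2\gamma^2\delta^2\big]a\le(\gamma\delta/2+10\gamma^2\delta^2)a.$$

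Finally, if the market is known, replace $\widehat p$ by $p$. Among the first $m\delta^{-2}+1$ epochs there is one after which no cutoff changes. Its profile is an $\varepsilon$-equilibrium. ∎

### A.3 Threshold networks

A Pure-Circuit instance has variables taking values in $\{0,1,\bot\}$, each of which is the output of exactly one gate. The values $0$ and $1$ are called *pure*. The gates are as follows.

- NOR must output $1$ if both inputs are $0$, and $0$ if some input is $1$.
- NAND must output $0$ if both inputs are $1$, and $1$ if some input is $0$.
- NOT must negate a pure input.
- PURIFY has one input and two outputs. At least one output must be pure, and both must equal the input if it is pure.

Satisfying all gates is PPAD-hard, even with only NOR and PURIFY [12, Theorem 2.1].

A *threshold network* is a directed multigraph on $n$ nodes. Node $i$ has exactly two incoming arcs, out-degree $d_i\le4$, and a threshold $\tau_i\in\{1/4,3/4\}$. For $z\in[0,1]^n$, let $\bar z_i=\frac12\sum_{j\to i}z_j$. Node $i$ is *satisfied* if

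$$\bar z_i\le\tau_i-\tfrac18\ \Rightarrow\ z_i\ge\tfrac78,\qquad\quad \bar z_i\ge\tau_i+\tfrac18\ \Rightarrow\ z_i\le\tfrac18.$$

**Lemma 1.** *Satisfying all nodes of a threshold network is PPAD-hard. Under Hypothesis P, so is satisfying all but a fraction $\rho'$ of them, for some constant $\rho'>0$.*

*Proof.* Read $z_i\le1/8$ as $0$, $z_i\ge7/8$ as $1$, and any other value as $\bot$. A node with threshold $1/4$ then implements NOR, and a node with threshold $3/4$ implements NAND. Either implements NOT when both arcs come from the same node.

For PURIFY with input $j$, let $j'$ be the negation of $j$. Let the outputs $k$ and $k'$ both negate $j'$, with thresholds $1/4$ and $3/4$ respectively. Pure inputs are copied. In addition, $k$ reads $0$ if $z_{j'}\ge1/2$, and $k'$ reads $1$ otherwise.

A variable that is used $r$ times is copied $r$ times along a chain of double negations, with one copy for each use. All out-degrees are then at most four. The copies agree with the variable whenever it is pure, which is all the gates require. This proves the first claim.

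For the second claim, let the circuit have $\Gamma$ gates and put $D=\lceil4/\rho\rceil$. At most $2\Gamma/D\le\rho\Gamma/2$ variables are used more than $D$ times. Assign them the value $0$, and give up the gates that output them.

Supply each use of such a variable from a separate node $o$ that is forced to read $0$. To force it, apply the PURIFY construction to $o$, and let $o$ be the NOR of $k'$ and the negation of $k$. One of these two inputs always reads $1$.

The network has $O(\Gamma)$ nodes, and each unsatisfied node spoils at most $D$ further gates. A small enough constant $\rho'$ therefore leaves at most $\rho\Gamma$ gates unsatisfied. ∎

**Conventions for both reductions.** The state is $\sigma=\pm1$ with equal probabilities. We put $\beta=1/100$ and use the price $\lambda=\gamma(1+\sigma)/2$. Whenever a list has mass $w(1+\sigma\delta)$, we add a mass $w(1-\sigma\delta)$ of arms with empty lists to the same group. Group masses are then constant, and (1) holds. Parallel arcs contribute their masses separately.

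Both reductions use a *home group* $\mathcal H$, whose utilities are uniform on the unit interval centered at $\gamma(1+\delta)/2$. Call an agent *anchored* if it has quota $1$ and is listed in $\mathcal H$ by a mass $2(1+\sigma\delta)$ of arms, all of which rank it first. Its first-stage offers to $\mathcal H$ contribute

$$2\int\mathbb E[y(u)]\,\big(u-\gamma(1+\delta)/2\big)\,du\le1/4 \tag{6}$$

to $\mathcal U^\lambda$. Pulling exactly the top half of $\mathcal H$ attains this bound and enrolls $1+\sigma\delta$. If the agent does so and always enrolls a mass of at most $\delta$ from other groups, then equality holds in (3).

### A.4 Proof of Theorem 2

Given a threshold network, let $\gamma=12000$ and $\mu=\delta/10$. Node $i$ has a top agent $\mathsf T_i$, a middle agent $\mathsf M_i$ and a safety agent $\mathsf S_i$, with quotas $1$, $1$ and $10$. Besides $\mathcal H$ there is a group $\mathcal G$, whose utilities are uniform on the unit interval centered at $2\gamma/3$. All utilities lie in $[\gamma/3,\gamma]$. The nonempty lists are as follows.

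| Group | List | Mass |
|---|---|---|
| $\mathcal H$ | $\mathsf T_i\succ\mathsf S_i$ | $2(1+\sigma\delta)$ |
| $\mathcal H$ | $\mathsf M_i\succ\mathsf S_i$ | $2(1+\sigma\delta)$ |
| $\mathcal G$ | $\mathsf T_j\succ\mathsf M_i\succ\mathsf S_i$, for each arc $j\to i$ | $\mu$ |
| $\mathcal G$ | $\mathsf T_i\succ\mathsf M_i$ | $\beta\mu$ |
| $\mathcal G$ | $\mathsf T_i$ alone | $d_i\mu$ |
| $\mathcal G$ | $\mathsf M_i$ alone | $2(1-\tau_i)\mu$ |

This market meets the restrictions of the theorem. Top and middle agents are anchored, and each is listed by a mass of at most $9\mu<\delta$ in $\mathcal G$. A safety agent can never exceed its quota.

Fix any strategy profile. Let $z_i$ and $z_i'$ be the expected first-stage shares of $\mathsf T_i$ and $\mathsf M_i$ in $\mathcal G$.

**Lemma 2.** *If the agents of node $i$ and of its out-neighbors have regret at most $\kappa=\delta/400$, then $z$ satisfies node $i$.*

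*Proof.* **Step 1: safety agents leave few arms for later.** Let $k$ be $i$ or an out-neighbor of $i$. Let $\Lambda_k$ be the expected mass of arms that list $\mathsf S_k$ and accept another agent after stage 1.

By pulling every arm at stage 1, $\mathsf S_k$ would enroll all arms that list it and have no other acceptable first-stage offer. Since $\mathsf S_k$ is last on every list containing it, these include all of its present enrollees. They also include the arms counted in $\Lambda_k$. Hence $(\gamma/3)\Lambda_k\le\kappa$.

**Step 2: an upper bound on the present payoff.** Let $P$ be $\mathsf T_i$ or $\mathsf M_i$. Let $\bar y(u)$ be the expected fraction of $\mathcal G$-arms with utility $u$ that $P$ pulls at stage 1. Define

$$\begin{aligned}
P=\mathsf T_i:&\quad B=(2d_i+\beta)\mu, & W&=\big(d_i+\beta(1-z_i')\big)\mu, & e&=0;\\
P=\mathsf M_i:&\quad B=2(2-\bar z_i-\tau_i)\mu, & W&=2(1-\tau_i)\mu, & e&=\gamma\beta\mu.
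\end{aligned}$$

We bound each contribution to $\mathcal U_P^\lambda$. First-stage actions of different agents are independent of one another and of $\sigma$. Integrals are over the utility range of $\mathcal G$.

- The constant term is $\gamma/2$, and first-stage offers to $\mathcal H$ contribute at most $1/4$ by (6).
- Enrollments after stage 1 from lists containing a safety agent contribute at most $15\kappa$. This follows from Step 1, because $P$ shares lists with at most five safety agents.
- If $P=\mathsf M_i$, the list $\mathsf T_i\succ\mathsf M_i$ contributes at most $e$. For this agent we exclude that list from the next two items.
- The expected mass of $\mathcal G$ that would accept $P$ at stage 1 is $B$. First-stage offers to $\mathcal G$ therefore contribute $B\int\bar y(u)(u-\gamma/2)\,du$.
- On lists without a safety agent, the expected mass that has no first-stage offer from a listed rival is $W$. A later enrollment contributes $u$ when $\sigma=-1$ and at most $0$ when $\sigma=1$. These enrollments contribute at most $W\int(1-\bar y(u))(u/2)\,du$.

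Put

$$\Delta(u)=B(u-\gamma/2)-Wu/2,\qquad C=\gamma/2+1/4+W\!\int(u/2)\,du.$$

By (3),

$$\mathcal U_P\le C+\int\bar y\,\Delta+15\kappa+e. \tag{7}$$

**Step 3: two deviations.** For $y^*\in\{0,1\}$, consider the following strategy. At stage 1, pull the top half of $\mathcal H$. If $y^*=1$, also pull all of $\mathcal G$ at stage 1. If $y^*=0$, pull all of $\mathcal G$ at stage 2 when $\sigma=-1$. Make no other offers.

Since $P$ is anchored and enrolls less than $\delta$ from $\mathcal G$, equality holds in (3). The deviation does not affect the rivals' first-stage offers.

If $y^*=1$, the arms counted in $B$ accept. If $y^*=0$ and $\sigma=-1$, the arms counted in $W$ accept however the rivals react, because they rank $P$ first. Any further enrollment from $\mathcal G$ has nonnegative expected contribution: at stage 1 because $u>\gamma/2$, and at stage 2 because $\lambda=0$.

The deviation thus earns at least $C+y^*\int\Delta$. Comparing with (7) and using $\kappa=\mu/40$, we obtain

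$$\int(y^*-\bar y)\,\Delta\le16\kappa+e=0.4\mu+e\qquad\text{for }y^*\in\{0,1\}. \tag{8}$$

**Step 4: reading the gate.** Write $u=2\gamma/3+t$ with $|t|\le1/2$. Then

$$\Delta(u)=\tfrac\gamma6(B-2W)+t(B-W/2).$$

Since $0\le W\le B\le9\mu$, the last term is at most $5\mu$ in absolute value. Moreover,

$$B-2W=2(\tau_i-\bar z_i)\mu\ \text{ for }\mathsf M_i,\qquad B-2W=\beta(2z_i'-1)\mu\ \text{ for }\mathsf T_i.$$

Suppose that $\bar z_i\le\tau_i-1/8$. For $\mathsf M_i$ we have $\Delta\ge495\mu$ and $e=120\mu$. Taking $y^*=1$ in (8) gives $1-z_i'\le120.4/495<1/4$. For $\mathsf T_i$ we then have $\Delta\ge5\mu$, and (8) gives $1-z_i\le0.08$.

Suppose instead that $\bar z_i\ge\tau_i+1/8$. Then $\Delta\le-495\mu$ for $\mathsf M_i$, and $y^*=0$ gives $z_i'<1/4$. Hence $\Delta\le-5\mu$ for $\mathsf T_i$, and $z_i\le0.08$. ∎

In a $(\delta/2000)$-equilibrium, every regret is at most $5\delta/2000=\kappa$. Lemma 2 shows that $z$ satisfies all nodes, and Lemma 1 completes the proof. ∎

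### A.5 Proof of Theorem 3

Given a threshold network, let $\gamma=8$, $Q_i=1+\beta d_i$ and $\theta_i=2\beta\delta(1-\tau_i)$. Node $i$ has agents $\mathsf R_i$, $\mathsf X_i$ and $\mathsf Y_i$, with quotas $1$, $Q_i-\theta_i$ and $Q_i$. There are three groups, with the following nonempty lists.

| Group | List | Mass |
|---|---|---|
| $\mathcal H$ | $\mathsf R_i$ alone | $2(1+\sigma\delta)$ |
| $\mathcal G$ | $\mathsf R_i$ alone | $1+\sigma\delta$ |
| $\mathcal G$ | $\mathsf R_i\succ\mathsf X_i\succ\mathsf Y_i$ | $1$ |
| $\mathcal G$ | $\mathsf X_j\succ\mathsf R_i\succ\mathsf Y_j$, for each arc $j\to i$ | $\beta$ |
| $\mathcal G'$ | $\mathsf Y_i\succ\mathsf X_i$ | $Q_i$ |

Outside $\mathcal H$, utilities are uniform on the following intervals:

- $[3+2\delta,\,4+2\delta]$ for $\mathsf R_i$;
- $[1,2]$ in $\mathcal G$ and $[3,4]$ in $\mathcal G'$ for $\mathsf X_i$;
- $[3,4]$ in $\mathcal G$ and $[1,2]$ in $\mathcal G'$ for $\mathsf Y_i$.

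This market meets the restrictions of the theorem, and each $\mathsf R_i$ is anchored.

Fix any profile. Let $r_i$ and $x_i$ be the random shares of $\mathsf R_i$ and $\mathsf X_i$ in $\mathcal G$, and let $x_i'$ be the share of $\mathsf Y_i$ in $\mathcal G'$. Denote their means by $\bar r_i$, $z_i$ and $z_i'$. Put $\omega=\beta\delta/1000$.

**Lemma 3.** *If the agents of node $i$ and of its out-neighbors have regret at most $\kappa=\omega^2=10^{-10}\delta^2$, then $z$ satisfies node $i$.*

*Proof.* **Step 1: targeting measures the input.** Let $B=2+2\beta(1-\bar z_i)$. Given $\sigma$, the expected mass of $\mathcal G$ that would accept $\mathsf R_i$ is $B+\sigma\delta$. Offers with share $r$ satisfy $\int uy(u)\,du\le(4+2\delta)r-r^2/2$, with equality for the top share. Their contribution to $\mathcal U^\lambda$ is therefore at most

$$B\big[(4+2\delta)r-r^2/2\big]-4(B+\delta)r=\tfrac B2\big[(r_i^*)^2-(r-r_i^*)^2\big],$$

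where

$$r_i^*=\frac{2\delta(B-2)}{B}=\frac{2\beta\delta(1-\bar z_i)}{1+\beta(1-\bar z_i)}\le2\beta\delta. \tag{9}$$

Consider the deviation that pulls the top half of $\mathcal H$ and the top share $r_i^*$ of $\mathcal G$. It enrolls at most $3r_i^*\le\delta$ from $\mathcal G$, so it attains equality in (3) and (6). Since $B\ge2$, it follows that

$$\mathbb E(r_i-r_i^*)^2\le\omega^2. \tag{10}$$

The same argument applies at each out-neighbor of $i$.

**Step 2: there is little randomization.** Let $\mathsf X_i$ deviate to pulling, in each group, the top share equal to its present mean share. Enrollment is linear in the shares, so by Jensen's inequality the expected penalty does not rise. The expected utility of its enrollees rises by at least $(Q_i-\bar r_i)\mathrm{Var}(x_i)/2$.

By (9) and (10), $Q_i-\bar r_i\ge1/2$. Hence $\mathbb E|x_i-z_i|\le2\omega$. The same deviation for $\mathsf Y_i$ gives $\mathbb E|x_i'-z_i'|\le2\omega$.

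**Step 3: the pair fills its quotas.** For $\mathsf X_i$ or $\mathsf Y_i$, call an arm *low* if its utility is in $[1,2]$ and *high* if it is in $[3,4]$. Let $h_i=\beta\sum_{i\to k}r_k$, with mean $\bar h_i$. The masses that would accept these agents are as follows.

| | Low | High |
|---|---|---|
| $\mathsf X_i$ | $Q_i-r_i$ | $Q_i(1-x_i')$ |
| $\mathsf Y_i$ | $Q_i$ | $(1-x_i)(Q_i-r_i-h_i)$ |

Replace each random variable in this table by its mean. By (10) and Step 2, the total expected absolute change in each row is at most $4\omega$. A unit change of mass alters any action's payoff by at most $8$. Each agent therefore has regret at most $\omega^2+64\omega\le\zeta:=65\omega$ in the resulting deterministic problem.

In a deterministic problem with quota $q$, low mass $L$ and high mass $H$, the optimal enrollment of low arms is $\min\{L,(q-H)^+\}$. Each missing unit forgoes at least $1$. Each extra unit is worth at most $2$, and it either displaces a high arm worth at least $3$ or incurs the penalty $8$. Regret is thus at least the expected distance of the low enrollment from its optimum. In particular, the mean low enrollment is within $\zeta$ of the optimum.

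Put $L=Q_i-\bar r_i$, $p=(1-z_i)L$ and $p'=(1-z_i')Q_i$. Let $\Pi$ denote projection onto $[0,L]$. For $\mathsf X_i$ and $\mathsf Y_i$, the last conclusion reads

$$\big|p-\Pi(p'+\theta_i-\bar r_i)\big|\le\zeta,\qquad\quad \big|p'-p+(1-z_i)\bar h_i\big|\le\zeta. \tag{11}$$

Note that $2\zeta=0.13\beta\delta$.

**Step 4: amplification.** Suppose that $\bar z_i\le\tau_i-1/8$. By (9) and (10),

$$\bar r_i-\theta_i\ge\beta\delta/4-2\beta^2\delta-\omega>2\zeta.$$

The second inequality in (11) gives $p'+\theta_i-\bar r_i<p-\zeta$. By the first inequality, $\Pi$ must raise this number, so its projection is $0$. Hence $p\le\zeta$ and $1-z_i\le2\zeta<1/8$.

Suppose instead that $\bar z_i\ge\tau_i+1/8$. Then

$$\theta_i-\bar r_i-\bar h_i\ge\beta\delta/4-\omega-4\beta(2\beta\delta+\omega)>2\zeta.$$

Now (11) gives $p'+\theta_i-\bar r_i>p+\zeta$. So $\Pi$ must lower this number, and its projection is $L$. Hence $p\ge L-\zeta$ and $z_i\le2\zeta<1/8$. ∎

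In a $(10^{-11}\delta^2)$-equilibrium, every regret is at most $\kappa$. Lemmas 3 and 1 complete the proof. ∎

### A.6 Proofs of Theorem 4 and Corollary 1

Both constructions have $3n$ agents, each of size at most $5$. In an average $\varepsilon$-equilibrium, at most $15n\varepsilon/\kappa$ agents have regret above $\kappa$.

Each such agent invalidates the premise of Lemma 2 or Lemma 3 only at its own node and at that node's in-neighbors, of which there are at most two. Hence at most $45n\varepsilon/\kappa$ nodes are unsatisfied. Taking $\varepsilon\le\rho'\kappa/45$ and applying Lemma 1 proves Theorem 4.

For Corollary 1, simulate the procedure on the market built from a given threshold network, and test each year's vector $z$ against the network. A year with the stated accuracy yields a solution. This would be a randomized polynomial-time algorithm for a PPAD-hard problem. ∎

### A.7 Proof of Proposition 2

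We may assume $\varepsilon\le1$. Note that $\gamma\ge1$, because a density bounded by one is supported in $[0,\gamma]$.

*Part 1.* Condition (1) holds for every $\delta>0$. Apply Theorem 1 with $\delta=\varepsilon/(4\gamma)$.

*Part 2.* By (2), an agent's payoff depends only on its own offers and those of agents ranked above it. Process the agents from the top of the ranking. Each agent optimally pulls a top share of every group, and choosing these shares is a convex quadratic program. Its payoff is $\gamma a_i$-Lipschitz in the maximum norm of its shares. Rounding the solution to $O(1+\log(\gamma/\varepsilon))$ bits before moving to the next agent therefore leaves regret at most $\varepsilon a_i$.

*Part 3.* When offers can be held, the outcome in each state depends only on which offers are eventually made. For each state $s$, use part 1 to compute an $\varepsilon$-equilibrium of the single-stage market with preferences $w_s$. Let all agents make no offers at stage 1 and play this equilibrium at stage 2.

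In state $s$, any deviation of agent $i$ amounts to a single-stage strategy, so it gains at most $\varepsilon\sum_g\sum_{\ell\ni i}w_s(g,\ell)$. Taking expectations gives $\mathrm{Reg}_i\le\varepsilon a_i$. ∎
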